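\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CR}{\mathrm{CR}_*}
\newcommand{\Cost}{\mathrm{Cost}}
\newcommand{\duo}{\textsc{duo}}
\newcommand{\acord}{\textsc{acord}}
\newcommand{\robd}{\textsc{robd}}
\newcommand{\lpc}{\textsc{lpc}}
\newcommand{\alg}{\textsc{alg}}
\newcommand{\opt}{\textsc{opt}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\artanh}{artanh}

\title{Exactly Optimal Decentralized Smoothed Online Convex Optimization with Finite Communication}
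\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider Smoothed Online Convex Optimization (SOCO) with $N$ agents who pay $\mu$-strongly convex hitting costs, quadratic switching costs, and dissimilarity costs on the edges of an adversarially changing graph. The best competitive ratio of a centralized algorithm is $\CR=\frac12+\frac12\sqrt{1+4/\mu}$. The guarantee of the decentralized algorithm \acord{} of Bhuyan, Mukherjee and Wierman reaches this value only as the communication per round tends to infinity. We give a decentralized algorithm whose ratio is \emph{exactly} $\CR$, with no additive error. It uses $O(1+\sqrt{\ell\Delta})$ exchanges of $d$-dimensional vectors between neighbors per round, where $\Delta$ bounds the degree and $\ell$ the smoothness of the dissimilarity costs. This bound is independent of the horizon, the number of agents, the size of the costs, and $\mu$. The result covers all nonnegative smooth convex dissimilarity costs. We also prove a matching lower bound, valid for randomized algorithms with unbounded messages. For every target ratio $c\ge\CR$ and all $\mu,\ell>0$ and $\Delta\ge2$, the two bounds determine the required number of exchanges up to universal multiplicative and additive constants.
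\end{abstract}

\section{Introduction}
In multi-agent smoothed online convex optimization, each agent $i\in[N]$ sees a strongly convex \emph{hitting cost} $f^i_t$ in round $t$ and then picks an action $x^i_t\in\R^d$. It pays $f^i_t(x^i_t)$ and a \emph{switching cost} $\frac12\|x^i_t-x^i_{t-1}\|^2$. Every edge of a graph $\mathcal G_t$ adds a \emph{dissimilarity cost} that depends on the actions at its two ends, and these edges are the only communication links. The model describes formation control, multi-product pricing and battery networks \cite{BMW,LGQKW,LYWR}.

With a central coordinator, the problem is solved. Goel, Lin, Sun and Wierman \cite{GLSW} showed that Regularized Online Balanced Descent (\robd) has competitive ratio
\[
\CR=\tfrac12+\tfrac12\sqrt{1+4/\mu}
\]
for $\mu$-strongly convex hitting costs, and that no online algorithm does better. On a network, however, the \robd{} action of one agent can depend on the costs of every agent in its connected component.

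Two decentralized approaches are known. Localized Predictive Control (\lpc) \cite{LGQKW} collects current and predicted cost functions from a neighborhood. \acord{} \cite{BMW} needs no predictions, exchanges only vectors, and approximates the \robd{} action by alternating minimization. Its competitive bound exceeds $\CR$ and has an additive term for every finite number of iterations. It is the strongest guarantee we know of for this model; Appendix~\ref{app:related} reviews further work. Since information from distant agents cannot arrive in time, one might expect some loss to be unavoidable. We therefore ask:
\begin{quote}
\textit{Can a fixed amount of local communication give exactly the centralized competitive ratio on networks of every size? If so, how much is needed?}
\end{quote}

\paragraph{Algorithmic Contributions.} We answer both questions. Our algorithm, \underline{D}ual-primal \underline{U}nder-weighted \underline{O}nline descent (\duo, Algorithm~\ref{alg:duo}), is $\CR$-competitive with $O(1+\sqrt{\ell\Delta})$ exchanges per round (Theorem~\ref{thm:main}). A lower bound for all decentralized algorithms (Theorem~\ref{thm:lower}) shows that its communication is optimal up to constants, both at $\CR$ and at every larger ratio (Theorem~\ref{thm:tradeoff}). When the coupling is weak, a single exchange suffices (Proposition~\ref{prop:one}).

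\paragraph{Beating the State of the Art.} Theorem~\ref{thm:main} removes both the multiplicative and the additive error from the main theorem of \cite{BMW}. It also lowers the number of exchanges on $\Delta$-regular graphs from $\Theta(\Delta\log(N\Delta^2T^4))$ to $O(\sqrt\Delta)$, the other parameters being fixed. It needs neither bounded costs nor network-wide aggregation, and it allows non-quadratic dissimilarity costs.

\paragraph{Analytical Contributions.} The potential argument for \robd{} accounts for the algorithm's full dissimilarity cost, although the ratio $\CR$ requires only a fraction $1/\CR$ of it. We spend this slack in two ways. First, we under-weight the dissimilarity cost in the per-round objective, which makes its condition number bounded uniformly in $\mu$. Second, we charge the entire optimization error to the dissimilarity cost of the action actually played. A dual accelerated pass followed by a primal one gives a relative error bound of exactly this form.

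\section{Model and Preliminaries}
\subsection{The networked environment}
All norms are Euclidean. A function is \emph{$L$-smooth} if its gradient is $L$-Lipschitz. We write $x=(x^1,\dots,x^N)\in\R^{Nd}$, and agent $i$ knows its initial action $x_0^i$. An instance with parameters $(\mu,\ell,\Delta)$, where $\mu,\ell>0$ and $\Delta\ge1$, specifies in each round $t\in[T]$:
\begin{itemize}
\item a graph $\mathcal G_t=([N],\mathcal E_t)$ of maximum degree at most $\Delta$, possibly disconnected;
\item proper, closed, $\mu$-strongly convex hitting costs $f^i_t:\R^d\to[0,\infty]$;
\item convex, $\ell$-smooth dissimilarity costs $s^e_t:\R^{2d}\to[0,\infty)$ for $e\in\mathcal E_t$.
\end{itemize}
Hitting costs may be non-smooth, and infinite values encode constraints. If the agents have different strong convexity parameters $\mu_i$, we take $\mu=\min_i\mu_i$. Put
\[
f_t(x)=\sum_i f^i_t(x^i),\qquad S_t(x)=\sum_{e=(i,j)\in\mathcal E_t}s^e_t(x^i,x^j).
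\]

\begin{remark}
The model of \cite{BMW} is the case $s^e_t(x^i,x^j)=\frac\beta2\|A^e_t(x^i-x^j)\|^2$, where the singular values of $A^e_t$ lie in $[\sqrt m,\sqrt l]$. These costs are $\ell$-smooth with $\ell=2\beta l$. We do not need the lower bound $m$.
\end{remark}

\begin{definition}[$K$-exchange algorithm]
All agents know $(\mu,\ell,\Delta)$. In round $t$, agent $i$ learns $f^i_t$, its neighbors in $\mathcal G_t$, and the costs on its incident edges. Then $K$ synchronous exchanges take place, in each of which every agent may send a message to each neighbor. Finally, each agent picks its action.
\end{definition}

\subsection{Performance measure}
The cost of an algorithm is
\[
\Cost_{\alg}[1,T]=\sum_{t=1}^T\Big(f_t(x_t)+\tfrac12\|x_t-x_{t-1}\|^2+S_t(x_t)\Big),
\]
and $\Cost_{\opt}[1,T]$ is the minimum of this expression over all sequences starting from $x_0$.

\begin{definition}[Competitive ratio]
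An algorithm is \emph{$c$-competitive} if $\Cost_{\alg}[1,T]\le c\,\Cost_{\opt}[1,T]$ on all instances with parameters $(\mu,\ell,\Delta)$, for all $N,d,T$. For a randomized algorithm, the left side is an expectation.
\end{definition}

Throughout, we use the constants
\begin{equation}\label{eq:const}
\lambda=\frac1{\CR}\in(0,1),\qquad a=\mu+\lambda=\frac{\lambda}{1-\lambda},\qquad \Lambda=\ell\Delta .
\end{equation}
The two expressions for $a$ agree because $\lambda^2+\mu\lambda=\mu$.

\section{Main Results}
\subsection{The DUO algorithm}
In round $t$, define the $a$-strongly convex function $g_t$ and its response map $X_t$ by
\[
g_t(x)=f_t(x)+\frac\lambda2\|x-x_{t-1}\|^2,\qquad X_t(\gamma)=\argmin_x\{g_t(x)+\ip{\gamma}{x}\}.
\]
Since $g_t$ is a sum over agents, agent $i$ can compute the $i$th block of $X_t(\gamma)$ from $\gamma^i$ alone.

Let $E_t$ be the linear map that copies actions onto edges: $(E_tx)^e=(x^i,x^j)$ for $e=(i,j)$. For edge variables $p=(p^e)_{e\in\mathcal E_t}$ with $p^e\in\R^{2d}$, the $i$th block of $E_t^\top p$ involves only the edges at $i$.

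Given a target ratio $c\ge\CR$, set
\begin{equation}\label{eq:param}
\theta=\frac2{1+c},\quad \kappa=\frac{\theta\Lambda}{a},\quad \varphi=\arsinh\frac1{2\sqrt\kappa},\quad B_k=\sinh^2(k\varphi),\quad
n=\left\lceil\frac1\varphi\arsinh\sqrt{5+\frac2{c-1}}\right\rceil ,
\end{equation}
and let $\alpha_k=B_k-B_{k-1}$ and $\tau_k=\alpha_k/B_k$ for $k\ge1$. Note that $\theta<1$, $B_0=0$ and $\tau_1=1$.

\begin{algorithm}[ht]
\caption{\duo{} with target ratio $c$, round $t$}\label{alg:duo}
\begin{algorithmic}
\State $p_0\gets0$, $\zeta_0\gets0$ (edge variables, stored at both endpoints); $\bar x_0\gets0$
\For{$k=1,\dots,n$} \Comment{dual pass}
\State $\bar x_k\gets(1-\tau_k)\bar x_{k-1}+\tau_kX_t\big(E_t^\top[(1-\tau_k)p_{k-1}+\tau_k\zeta_{k-1}]\big)$
\State each agent $i$ sends $\bar x^i_k$ to its neighbors
\State $\xi^e_k\gets\argmin_{\xi\in\R^{2d}}\big\{s^e_t(\xi)+\frac{\ell B_k}2\|\xi-(E_t\bar x_k)^e\|^2\big\}$ and $\zeta^e_k\gets\theta\nabla s^e_t(\xi_k^e)$ for all $e\in\mathcal E_t$
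\State $p_k\gets(1-\tau_k)p_{k-1}+\tau_k\zeta_k$
\EndFor
\State $\gamma_0\gets E_t^\top p_n$; $z_0\gets X_t(\gamma_0)$; $w_0\gets z_0$
\For{$k=1,\dots,n$} \Comment{primal pass}
\State $u_k\gets(1-\tau_k)w_{k-1}+\tau_kz_{k-1}$
\State each agent $i$ sends $u^i_k$ to its neighbors
\State $\gamma_k\gets\gamma_{k-1}+\alpha_k\theta\nabla S_t(u_k)$; $z_k\gets X_t\big(\gamma_k/(1+B_k)\big)$
\State $w_k\gets(1-\tau_k)w_{k-1}+\tau_kz_k$
\EndFor
\State play $x_t\gets w_n$
\end{algorithmic}
\end{algorithm}

Both passes work on the objective $g_t+\theta S_t$. The first finds prices $p_n$ on the edges, and the second turns them into an action. Each iteration uses one exchange, in which every agent broadcasts one vector in $\R^d$. As in \cite{BMW}, local minimizations are assumed to be exact. For quadratic dissimilarity costs, the edge update is a linear solve.

\begin{theorem}\label{thm:main}
For every $c\ge\CR$, \duo{} is a $c$-competitive $2n$-exchange algorithm. In particular, with $c=\CR$ it satisfies
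\[
\Cost_{\duo}[1,T]\le\left(\frac12+\frac12\sqrt{1+\frac4\mu}\right)\Cost_{\opt}[1,T]
\]
on every instance, and the number of exchanges per round is
\[
K=2\left\lceil\frac{\arsinh\sqrt{5+2a}}{\arsinh\sqrt{(1+2a)/(8\Lambda)}}\right\rceil\le2\left\lceil\sqrt{40\,\ell\Delta}\right\rceil .
\]
\end{theorem}

The proof is in Appendices~\ref{app:prelim} and~\ref{app:duo}. In the model of \cite{BMW}, it gives $K\le2\lceil9\sqrt{\beta l\Delta}\rceil$. The algorithm is deterministic, so costs and graphs may be chosen adaptively. The ratio is best possible: every online algorithm has ratio at least $\CR$, already for one agent \cite[Theorem~1]{GLSW}.

\subsection{Lower Bound on Communication}
The lower bound in \cite[Theorem~3.3]{BMW} does not depend on the amount of communication. The next one does, and it uses only the quadratic costs of that paper.

\begin{theorem}\label{thm:lower}
Let $\Delta\ge2$ and $K\ge0$, and set
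\[
b=\sqrt{\mu^2+4\mu},\qquad \vartheta=2\arsinh\sqrt{\frac{b}{2\ell\lfloor\Delta/2\rfloor}} .
\]
Suppose that a randomized $K$-exchange algorithm satisfies $\mathbb E\,\Cost_{\alg}[1,T]\le c\,\Cost_{\opt}[1,T]+o(T)$, uniformly over instances with $d=1$, $x_0=0$ and $N=4(K+2)\lfloor\Delta/2\rfloor$. Then
\[
c\ge\coth^2\big((K+2)\vartheta\big).
\]
This holds even if messages are unbounded, randomness is shared, and every agent knows the complete history of the network before round $t$.
\end{theorem}

In the hard instance, the hitting costs never change. The adversary occasionally links groups of agents, which usually prefer the same action and rarely prefer opposite ones. Agents far from the link cannot tell these cases apart in time. The details are in Appendix~\ref{app:lower}, together with the following variant.

\begin{remark}[Fixed graphs]\label{rem:static}
If initial actions are arbitrary and known only locally, then every $c$-competitive $K$-exchange algorithm obeys the same bound with $b$ replaced by $1+\mu$, already on a fixed connected graph. For $\mu\ge1/2$, this bound is at least as large as that of Theorem~\ref{thm:lower}.
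\end{remark}

\subsection{Graph Dependence}
Let $K^*(c)$ be the least $K$ for which a $c$-competitive $K$-exchange algorithm exists. Up to constants, the network affects $K^*(c)$ only through the product $\Lambda=\ell\Delta$.

\begin{theorem}\label{thm:tradeoff}
For all $\mu,\ell>0$, $\Delta\ge2$ and $c\ge\CR$,
\[
\frac{R(c)}4-2\le K^*(c)\le16R(c)+2,\qquad\text{where}\quad R(c)=\frac{\arsinh\big(1/\sqrt{c-1}\big)}{\arsinh\sqrt{a/\Lambda}} .
\]
The upper bound is met by \duo.
\end{theorem}

\begin{corollary}\label{cor:sqrt}
For all $0<\mu\le1$, $\ell>0$ and $\Delta\ge2$,
\[
\tfrac15\sqrt{\ell\Delta}-2\le K^*(\CR)\le13\sqrt{\ell\Delta}+2 .
\]
\end{corollary}

Both statements are proved in Appendix~\ref{app:tradeoff}. As $\mu\to0$, the optimal ratio diverges, but the communication needed to attain it stays bounded.

\subsection{Handling Weak Coupling with One Exchange}
For small $\Lambda$, each agent can announce the action it would take in isolation and then correct it once.

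\begin{proposition}\label{prop:one}
If $\Lambda\le\sqrt{1+a}$, then the one-exchange algorithm $x_t=X_t\big(\lambda\nabla S_t(X_t(0))\big)$ is $\CR$-competitive.
\end{proposition}

\section{DUO vs.\ ACORD and Model Predictive Approaches}
For quadratic dissimilarity costs, the main theorem of Bhuyan, Mukherjee and Wierman \cite[Theorem~3.1]{BMW} states that
\[
\Cost_{\acord}[1,T]\le\frac{\CR+1/(2T^2)}{1-1/(2T^2)}\,\Cost_{\opt}[1,T]+\frac{1+\beta m^2/l}{4T}.
\]
The table compares this with Theorem~\ref{thm:main}. Exchange counts are for $\Delta$-regular graphs with the other parameters fixed; the count for \acord{} is from \cite[Theorem~3.7]{BMW}.

\begin{center}
\begin{tabular}{lll}
\hline
 & \acord & \duo\\
\hline
Ratio & $\CR+\Theta(T^{-2})$ & $\CR$\\
Additive term & $\Theta(1/T)$ & $0$\\
Exchanges per round & $\Theta(\Delta\log(N\Delta^2T^4))$ & $\Theta(\sqrt\Delta)$\\
Extra step for unbounded costs & network-wide aggregation & none\\
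Horizon known in advance & yes & no\\
Dissimilarity costs & quadratic, full rank & smooth, convex\\
\hline
\end{tabular}
\end{center}

A faster inner solver would reduce the iteration count of \acord, but the approximation bound of \cite[Theorem~B.4]{BMW} exceeds $\CR$ whenever the error is positive. \duo{} avoids this bound because its analysis never requires closeness to the \robd{} action.

\lpc{} \cite{LGQKW} treats a different regime. With $k$-step predictions and radius $r$ both sufficiently large, its ratio is $1+\tilde O(\rho_T^k)+\tilde O(\rho_S^r)$ for constants $\rho_T,\rho_S<1$. It allows general smooth switching costs, but assumes smooth hitting costs and a fixed graph, and it transmits whole functions. Its guarantee does not give the constant $\CR$ in the absence of predictions.

\section{Conclusion}
Decentralization costs nothing in competitive ratio once neighbors can exchange $O(1+\sqrt{\ell\Delta})$ messages per round, and Theorem~\ref{thm:tradeoff} gives the necessary number of exchanges for every achievable ratio up to constants. We have not determined the sharp constants. We also leave open whether a graph that never changes permits fewer exchanges as $\mu\to0$.

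\begin{thebibliography}{99}
\bibitem{Beck} A.~Beck. \emph{First-Order Methods in Optimization}. SIAM, 2017.
\bibitem{BT} A.~Beck and M.~Teboulle. A fast dual proximal gradient algorithm for convex minimization and applications. \emph{Oper. Res. Lett.}, 42, 2014.
\bibitem{BMW} N.~Bhuyan, D.~Mukherjee, and A.~Wierman. Optimal decentralized smoothed online convex optimization. arXiv:2411.08355, 2024.
\bibitem{CGW} N.~Chen, G.~Goel, and A.~Wierman. Smoothed online convex optimization in high dimensions via online balanced descent. \emph{COLT}, 2018.
\bibitem{GN} A.~Gasnikov and Y.~Nesterov. Universal fast gradient method for stochastic composite optimization problems. arXiv:1604.05275, 2016.
\bibitem{GLSW} G.~Goel, Y.~Lin, H.~Sun, and A.~Wierman. Beyond online balanced descent: An optimal algorithm for smoothed online optimization. \emph{NeurIPS}, 2019.
\bibitem{GW} G.~Goel and A.~Wierman. Smoothed online optimization for regression and control. arXiv:1810.10132, 2018.
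\bibitem{HHHR} F.~Hanzely, S.~Hanzely, S.~Horv\'ath, and P.~Richt\'arik. Lower bounds and optimal algorithms for personalized federated learning. \emph{NeurIPS}, 2020.
\bibitem{KPODR} J.~Kim, C.~Park, A.~Ozdaglar, J.~Diakonikolas, and E.~K. Ryu. Mirror duality in convex optimization. arXiv:2311.17296, 2023.
\bibitem{LYWR} P.~Li, J.~Yang, A.~Wierman, and S.~Ren. Learning-augmented decentralized online convex optimization in networks. arXiv:2306.10158, 2023.
\bibitem{LGQKW} Y.~Lin, J.~Gan, G.~Qu, Y.~Kanoria, and A.~Wierman. Decentralized online convex optimization in networked systems. \emph{ICML}, 2022.
\bibitem{Rock} R.~T. Rockafellar. Monotone operators and the proximal point algorithm. \emph{SIAM J. Control Optim.}, 14, 1976.
\bibitem{Sadiev} A.~Sadiev et al. Decentralized personalized federated learning: Lower bounds and optimal algorithm for all personalization modes. arXiv:2107.07190, 2021.
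\bibitem{SV} S.~Senapati and R.~Vaze. Online convex optimization with switching cost and delayed gradients. arXiv:2310.11880, 2023.
\bibitem{SS} M.~V. Solodov and B.~F. Svaiter. A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator. \emph{Set-Valued Anal.}, 7, 1999.
\bibitem{Wan} Y.~Wan, T.~Wei, B.~Xue, M.~Song, and L.~Zhang. Optimal and efficient algorithms for decentralized online convex optimization. \emph{JMLR}, 26(135), 2025.
\bibitem{ZJLY} L.~Zhang, W.~Jiang, S.~Lu, and T.~Yang. Revisiting smoothed online learning. \emph{NeurIPS}, 2021.
\end{thebibliography}

\appendix
\section{Multi-agent SOCO Preliminaries}\label{app:prelim}
We use three standard facts \cite[Chapter~5]{Beck}. Here $h^*$ denotes the convex conjugate of $h$.
\begin{enumerate}
\item[(F1)] A proper closed $\sigma$-strongly convex function $h$ has a unique minimizer $z$, and $h(y)\ge h(z)+\frac\sigma2\|y-z\|^2$ for all $y$.
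\item[(F2)] A proper closed convex function $h$ is $\sigma$-strongly convex if and only if $h^*$ is $(1/\sigma)$-smooth. In that case, $\nabla h^*(p)$ is the minimizer of $h-\ip p\cdot$.
\item[(F3)] If $r$ is convex and $L$-smooth, then
\[
\tfrac1{2L}\|\nabla r(\xi')-\nabla r(\xi)\|^2\le r(\xi')-r(\xi)-\ip{\nabla r(\xi)}{\xi'-\xi}\le\tfrac L2\|\xi'-\xi\|^2 .
\]
If also $r\ge0$, taking $\xi'=\xi-\nabla r(\xi)/L$ gives $\|\nabla r(\xi)\|^2\le2L\,r(\xi)$.
\end{enumerate}
The function $s_t(\xi)=\sum_es^e_t(\xi^e)$ is nonnegative, convex and $\ell$-smooth, and $S_t=s_t\circ E_t$. Moreover, $\|E_tx\|^2=\sum_i\deg(i)\|x^i\|^2\le\Delta\|x\|^2$, so $S_t$ is $\Lambda$-smooth.

The next lemma is the potential argument of \cite{GLSW}, with one change: the algorithm's dissimilarity cost has weight $1/c$ instead of $1$.

\begin{lemma}\label{lem:cert}
Let $c\ge\CR$. An algorithm is $c$-competitive if, in every round, its action satisfies
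\begin{equation}\label{eq:cert}
g_t(x_t)+\frac1cS_t(x_t)+\frac a2\|x_t-y\|^2\le g_t(y)+S_t(y)\qquad\text{for all }y\in\R^{Nd}.
\end{equation}
\end{lemma}
\begin{proof}
Let $y_0=x_0,y_1,\dots,y_T$ be any sequence of finite cost, and put $\Phi_t=\frac a2\|x_t-y_t\|^2$. Convexity gives $\|u+v\|^2\le\|u\|^2/\lambda+\|v\|^2/(1-\lambda)$. By \eqref{eq:const}, it follows that
\[
\frac\lambda2\|y_t-x_{t-1}\|^2\le\frac12\|y_t-y_{t-1}\|^2+\Phi_{t-1}.
\]
Apply \eqref{eq:cert} with $y=y_t$, and use $f_t\ge0$ and $1/c\le\lambda<1$:
\[
\frac1c\Big(f_t(x_t)+\tfrac12\|x_t-x_{t-1}\|^2+S_t(x_t)\Big)+\Phi_t\le f_t(y_t)+\tfrac12\|y_t-y_{t-1}\|^2+S_t(y_t)+\Phi_{t-1}.
\]
Summing over $t$ proves the claim, since $\Phi_0=0\le\Phi_T$.
\end{proof}

\section{Performance of DUO}\label{app:duo}
\subsection{The accelerated scheme}
Each pass is an instance of the method of similar triangles \cite{GN}. We include the standard proof because we need an arbitrary initial model $\psi_0$.

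\begin{lemma}\label{lem:acc}
Let $h$ and $\psi_0$ be proper, closed and $\sigma$-strongly convex, with intersecting domains. Let $q$ be convex and $\kappa\sigma$-smooth. Starting from $w_0=z_0=\argmin\psi_0$, define for $k\ge1$
\begin{align*}
u_k&=(1-\tau_k)w_{k-1}+\tau_kz_{k-1},& \psi_k&=\psi_{k-1}+\alpha_k(h+q_k),\\
z_k&=\argmin\psi_k,& w_k&=(1-\tau_k)w_{k-1}+\tau_kz_k,
\end{align*}
where $q_k(y)=q(u_k)+\ip{\nabla q(u_k)}{y-u_k}$. Then, for all $k\ge1$ and all $y$,
\begin{equation}\label{eq:acc}
\min\psi_0+B_k(h+q)(w_k)+\frac{\sigma(1+B_k)}2\|y-z_k\|^2\le\psi_0(y)+B_k(h+q)(y).
\end{equation}
\end{lemma}
\begin{proof}
We have $\alpha_k=\sinh((2k-1)\varphi)\sinh\varphi$ and $\sinh\varphi=1/(2\sqrt\kappa)$. Therefore
\begin{equation}\label{eq:step}
\sqrt\kappa\,\alpha_k=\tfrac12\sinh((2k-1)\varphi)\le\sinh(k\varphi)\cosh((k-1)\varphi)=\sqrt{B_k(1+B_{k-1})}.
\end{equation}
The function $\psi_k$ is $\sigma(1+B_k)$-strongly convex. We show by induction that
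\[
\min\psi_k\ge\min\psi_0+B_k(h+q)(w_k),
\]
where terms with coefficient $B_0=0$ are omitted. The case $k=0$ is trivial. For $k\ge1$,
\begin{align*}
\psi_k(z_k)-\min\psi_0
&\ge B_{k-1}(h+q_k)(w_{k-1})+\alpha_k(h+q_k)(z_k)+\frac{\sigma(1+B_{k-1})}2\|z_k-z_{k-1}\|^2\\
&\ge B_k(h+q_k)(w_k)+\frac{\sigma(1+B_{k-1})}{2\tau_k^2}\|w_k-u_k\|^2\\
&\ge B_k\Big((h+q_k)(w_k)+\frac{\kappa\sigma}2\|w_k-u_k\|^2\Big)\ \ge\ B_k(h+q)(w_k).
\end{align*}
The first line uses (F1) for $\psi_{k-1}$, the induction hypothesis and $q\ge q_k$. The second uses convexity and $w_k-u_k=\tau_k(z_k-z_{k-1})$. The third uses \eqref{eq:step} and (F3). Now \eqref{eq:acc} follows from (F1) for $\psi_k$ and from $\psi_k\le\psi_0+B_k(h+q)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
We verify \eqref{eq:cert} in a fixed round and drop the index $t$. Write $x=w_n$ for the action played and $B=B_n$. By \eqref{eq:param},
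\begin{equation}\label{eq:B}
B\ge5+\frac2{c-1}=3+\frac{2c}{c-1}.
\end{equation}
Let $r=\theta s$, which is nonnegative, convex and $\theta\ell$-smooth. Define the primal and dual objectives
\[
F(y)=g(y)+r(Ey)=g(y)+\theta S(y),\qquad D(p)=\min_y\{g(y)+\ip p{Ey}\}-r^*(p).
\]
Let $\tilde x$ minimize $F$, and put
\[
\tilde F=F(\tilde x),\qquad\tilde p=\nabla r(E\tilde x),\qquad P=\frac{\|\tilde p\|^2}{2\theta\ell}.
\]
The Fenchel--Young inequality gives $D\le\tilde F$. Optimality of $\tilde x$ gives $-E^\top\tilde p\in\partial g(\tilde x)$, so $\tilde x$ attains the minimum in $D(\tilde p)$. Since $r^*(\tilde p)=\ip{\tilde p}{E\tilde x}-r(E\tilde x)$, we obtain $D(\tilde p)=\tilde F$.

\paragraph{Step 1: the dual pass.} Apply Lemma~\ref{lem:acc} with
\[
\sigma=\frac1{\theta\ell},\qquad h=r^*,\qquad q(p)=g^*(-E^\top p),\qquad\psi_0(p)=\frac{\|p\|^2}{2\theta\ell}.
\]
Then $h+q=-D$. By (F2), $h$ is $\sigma$-strongly convex, $\nabla q(p)=-EX(E^\top p)$, and $q$ is smooth with constant $\Delta/a=\kappa\sigma$.

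The iterates $(z_k,w_k)$ of the lemma are the variables $(\zeta_k,p_k)$ of the algorithm. This is clear for $k=0$. If it holds up to $k-1$, then $B_k\bar x_k$ is the $\alpha$-weighted sum of the responses at the first $k$ query points, and hence
\[
\psi_k(p)=\frac{\|p\|^2}{2\theta\ell}+B_kr^*(p)-B_k\ip{E\bar x_k}p+\text{const}.
\]
The optimality condition of the edge update is $\xi_k=E\bar x_k-\zeta_k/(\theta\ell B_k)$. Also $\zeta_k=\nabla r(\xi_k)$, so $\xi_k\in\partial r^*(\zeta_k)$. Together these give $0\in\partial\psi_k(\zeta_k)$, as required.

Taking $k=n$ and $y=\tilde p$ in \eqref{eq:acc} yields $-B\,D(p_n)\le P-B\tilde F$. Thus
\begin{equation}\label{eq:eps}
0\le\varepsilon:=\tilde F-D(p_n)\le P/B .
\end{equation}

\paragraph{Step 2: the primal pass.} Apply Lemma~\ref{lem:acc} again, now with
\[
\sigma=a,\qquad h=g,\qquad q=\theta S,\qquad\psi_0(y)=g(y)+\ip{p_n}{Ey}-r^*(p_n).
\]
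Here $r^*(p_n)$ is finite by \eqref{eq:eps}, and $q$ is smooth with constant $\theta\Lambda=\kappa a$. We have $\psi_k=(1+B_k)g+\ip{\gamma_k}\cdot+\text{const}$, so the iterates of the lemma are those of the primal pass. Since $\psi_0\le F$ and $\min\psi_0=\tilde F-\varepsilon$, inequality \eqref{eq:acc} gives
\begin{equation}\label{eq:primal}
\tilde F-\varepsilon+B_kF(w_k)+\frac{a(1+B_k)}2\|y-z_k\|^2\le(1+B_k)F(y)\qquad(1\le k\le n).
\end{equation}
We use this in two ways. First, $k=n$ and $y=\tilde x$ give
\begin{equation}\label{eq:value}
F(x)-\tilde F\le\varepsilon/B\le P/B^2 .
\end{equation}
Second, using $F(w_k)\ge\tilde F$ and dividing by $1+B_k$, we get
\[
\tilde F-\varepsilon+\frac a2\|y-z_k\|^2\le F(y)\qquad\text{for all $y$ and all }1\le k\le n.
\]
The action $x=\sum_{k=1}^n(\alpha_k/B)z_k$ is a convex combination of the $z_k$. The last inequality therefore also holds with $x$ in place of $z_k$. Combining it with \eqref{eq:eps} and \eqref{eq:value} gives
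\begin{equation}\label{eq:almost}
F(x)+\frac a2\|y-x\|^2\le F(y)+\frac{B+1}{B^2}P\qquad\text{for all }y.
\end{equation}
The coefficient $a/2$ is preserved in full, and the error term does not depend on $y$.

\paragraph{Step 3: charging the error.} By $-E^\top\tilde p\in\partial g(\tilde x)$ and (F3),
\[
F(x)-\tilde F\ge r(Ex)-r(E\tilde x)-\ip{\tilde p}{Ex-E\tilde x}\ge\frac{\|\nabla r(Ex)-\tilde p\|^2}{2\theta\ell}.
\]
Fact (F3) also gives $\|\nabla r(Ex)\|^2/(2\theta\ell)\le r(Ex)=\theta S(x)$. The triangle inequality and \eqref{eq:value} now imply $\sqrt P\le\sqrt{\theta S(x)}+\sqrt P/B$. Hence
\[
\frac{B+1}{B^2}P\le\frac{B+1}{(B-1)^2}\,\theta S(x)\le\frac{\theta S(x)}{B-3}\le\frac{c-1}{2c}\,\theta S(x)=\Big(\theta-\frac1c\Big)S(x),
\]
where we used $(B+1)(B-3)\le(B-1)^2$, then \eqref{eq:B}, and then $\theta=2/(1+c)$. Substituting into \eqref{eq:almost} gives
\[
g(x)+\frac1cS(x)+\frac a2\|x-y\|^2\le g(y)+\theta S(y)\le g(y)+S(y).
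\]
This is \eqref{eq:cert}, so \duo{} is $c$-competitive by Lemma~\ref{lem:cert}.

\paragraph{Step 4: counting exchanges.} For $c=1/\lambda$, we have $1/(c-1)=a$ and $(1+c)a=1+2a$. Substituting into \eqref{eq:param} gives the stated formula for $K=2n$. Since $\arsinh$ is increasing and concave on $[0,\infty)$ and vanishes at $0$,
\begin{equation}\label{eq:concave}
\frac{\arsinh U}{\arsinh V}\le\max\Big\{1,\frac UV\Big\}\qquad(U,V>0).
\end{equation}
In our case $U^2/V^2=8\Lambda(5+2a)/(1+2a)\le40\Lambda$, so $n\le\lceil\sqrt{40\Lambda}\rceil$. \qed

\subsection{Proof of Proposition~\ref{prop:one}}
Drop the index $t$. Let $u=X(0)$, $x=X(\lambda\nabla S(u))$ and $p=\nabla s(Eu)$. Define
\[
S_u(y)=S(u)+\ip{\nabla S(u)}{y-u},\qquad W=\frac{\lambda(1-\lambda)}{2\ell}\|p\|^2 .
\]
For any $y$, put $p'=\nabla s(Ey)$. By (F3), both $S(y)\ge S_u(y)+\|p'-p\|^2/(2\ell)$ and $S(y)\ge\|p'\|^2/(2\ell)$. Average these with weights $\lambda$ and $1-\lambda$. Since $\lambda\|p'-p\|^2+(1-\lambda)\|p'\|^2\ge\lambda(1-\lambda)\|p\|^2$, we get
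\[
\lambda S_u(y)+W\le S(y).
\]
By (F2), $X$ is $(1/a)$-Lipschitz, so $\|x-u\|\le(\lambda/a)\|E^\top p\|\le(1-\lambda)\sqrt\Delta\,\|p\|$. Using $1-\lambda=1/(1+a)$ and $\Lambda^2\le1+a$,
\[
\lambda S(x)\le\lambda S_u(x)+\frac{\lambda\Lambda}2\|x-u\|^2\le\lambda S_u(x)+(1-\lambda)\Lambda^2W\le\lambda S_u(x)+W.
\]
Finally, $x$ minimizes $g+\lambda S_u$, so (F1) gives
\[
g(x)+\lambda S_u(x)+\frac a2\|x-y\|^2\le g(y)+\lambda S_u(y).
\]
Adding the last three displays gives \eqref{eq:cert} with $c=1/\lambda$. \qed

\section{Lower Bound: Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Put $L=K+2$ and $\nu=\lfloor\Delta/2\rfloor$. Note that $b=\mu+2\lambda$.

\paragraph{The networks.} Split the $4L\nu$ agents into four \emph{arms}. Each arm has layers $1,\dots,L$ of $\nu$ agents each. Let $v^i=1$ on arms 1 and 2, and $v^i=-1$ on arms 3 and 4. In every round, $f^i_t(x^i)=\frac\mu2(x^i-v^i)^2$. Every edge present carries the $\ell$-smooth cost $\frac\ell4(x^i-x^j)^2$.

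To \emph{join} two layers means to add all $\nu^2$ edges between them. We use two graphs, and in both we join consecutive layers within each arm.
\begin{itemize}
\item In $\mathcal G^=$, we also join the first layers of arms 1 and 2, and those of arms 3 and 4.
\item In $\mathcal G^{\ne}$, we instead join the first layers of arms 1 and 3, and those of arms 2 and 4.
\end{itemize}
All degrees are at most $2\nu\le\Delta$. The action $v$ has zero dissimilarity cost on $\mathcal G^=$.

Fix the history and the random bits, and compare one round on $\mathcal G^=$ with the same round on $\mathcal G^{\ne}$. Initially, only agents in layer 1 see a difference. By induction, after $k$ exchanges the agents in layers $k+2,\dots,L$ have the same state in both cases. Hence \emph{the agents in layer $L$ take the same actions on both graphs}.

Write $x_{\rm out}$ for the coordinates of $x$ in layer $L$, and $S^{\ne}$ for the dissimilarity cost on $\mathcal G^{\ne}$. Define
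\[
Q(x)=\frac b2\|x-v\|^2+S^{\ne}(x),\qquad Q^*=\min_xQ(x),\qquad Q^\circ=\min\{Q(x):x_{\rm out}=v_{\rm out}\}.
\]
We first show that $c\ge Q^\circ/Q^*$, and then compute this ratio.

\paragraph{The instance.} Fix $\pi\in(0,1)$ and positive integers $J,M$. The instance has one edgeless round followed by $M$ epochs of $2J$ rounds each. All rounds of an epoch are edgeless except the $J$th. In that round, independently across epochs, the graph is $\mathcal G^{\ne}$ with probability $\pi$ and $\mathcal G^=$ otherwise.

Number the rounds of an epoch $1,\dots,2J$, and let $\delta_t=x^i_t-v^i$ for a given agent. Its hitting and switching costs in the epoch total
\begin{equation}\label{eq:epoch}
\frac12\sum_{t=1}^{2J}\big(\mu\delta_t^2+(\delta_t-\delta_{t-1})^2\big).
\end{equation}
For $\gamma\ge0$,
\[
\min_{\delta'}\{(\delta-\delta')^2+(\mu+\gamma)\delta'^2\}=\Gamma(\gamma)\,\delta^2,\qquad\text{where }\Gamma(\gamma)=\frac{\mu+\gamma}{1+\mu+\gamma}.
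\]
Fix $\delta_J$ and eliminate the other variables from both ends. The minimum of \eqref{eq:epoch} is $\frac12b_J^-\delta_J^2$ when the endpoints are free, and $\frac12b_J^+\delta_J^2$ when $\delta_0=\delta_{2J}=0$. Here, with powers denoting iterates,
\[
b_J^-=\mu+\Gamma^{J-1}(0)+\Gamma^J(0),\qquad b_J^+=\mu+2\Gamma^{J-1}(1).
\]
The map $\Gamma$ is a contraction of $[0,\infty)$ with fixed point $\lambda$, so $b_J^\pm\to b$. Given $\epsilon\in(0,1)$, choose $J$ such that $b_J^-\ge(1-\epsilon)b$ and $b_J^+\le(1+\epsilon)b$.

\paragraph{The offline cost.} An offline player moves to $v$ in the first round, at cost $N/2$. It stays there at no cost in every epoch that uses $\mathcal G^=$. In the other epochs, it takes the cheapest path from $v$ through the minimizer of $Q$ and back to $v$. Thus
\[
\mathbb E\,\Cost_{\opt}[1,T]\le N/2+(1+\epsilon)M\pi Q^*.
\]

\paragraph{The online cost.} Condition on the random bits and on all earlier epochs. Let $x^=$ and $x^{\ne}$ be the algorithm's actions in round $J$ of the current epoch under the two graphs. Since $x^=_{\rm out}=x^{\ne}_{\rm out}$, the expected cost of the epoch is at least
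\[
(1-\epsilon)\Big(\pi Q(x^{\ne})+(1-\pi)\frac b2\|x^{\ne}_{\rm out}-v_{\rm out}\|^2\Big)\ge(1-\epsilon)\pi Q_\pi,
\]
where
\[
Q_\pi=\min_x\Big\{Q(x)+\frac{1-\pi}\pi\cdot\frac b2\|x_{\rm out}-v_{\rm out}\|^2\Big\}.
\]
Average the assumed guarantee over the random instance, divide by $M$, and let $M\to\infty$. This gives $(1-\epsilon)Q_\pi\le c(1+\epsilon)Q^*$.

Because $Q_\pi\le Q^\circ$, the minimizers defining $Q_\pi$ stay bounded as $\pi\to0$, and their limit points satisfy $x_{\rm out}=v_{\rm out}$. Therefore $Q_\pi\to Q^\circ$. Letting $\pi,\epsilon\to0$ gives $Q^\circ\le cQ^*$.

\paragraph{Computing the ratio.} In the variables $v^ix^i$, both minimization problems are strictly convex and invariant under the automorphisms of $\mathcal G^{\ne}$ that preserve layer numbers. Their minimizers thus have the form $x^i=v^i(1-\eta_j)$ for $i$ in layer $j$. With $\omega=\nu\ell/2$,
\[
\frac{Q}{4\nu}=\frac b2\sum_{j=1}^L\eta_j^2+\frac\omega2\sum_{j=1}^{L-1}(\eta_{j+1}-\eta_j)^2+\omega(1-\eta_1)^2 .
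\]
The vector $\eta$ is free for $Q^*$, and is subject to $\eta_L=0$ for $Q^\circ$. In both cases, the derivative along the scaling direction $\eta$ vanishes at the minimizer. So the first two terms add up to $\omega\eta_1(1-\eta_1)$. Setting $\eta_0=2-\eta_1$, the minimum of $Q/(4\nu)$ is
\begin{equation}\label{eq:minval}
\omega(1-\eta_1)=\omega\,\frac{\eta_0-\eta_1}{\eta_0+\eta_1}.
\end{equation}
The definition of $\vartheta$ gives $2\cosh\vartheta=2+b/\omega$. The stationarity conditions are therefore
\[
\eta_{j-1}+\eta_{j+1}=2\cosh(\vartheta)\,\eta_j\qquad(1\le j\le L-1).
\]
For $Q^*$, this also holds at $j=L$ with $\eta_{L+1}:=\eta_L$, so $\eta_j$ is proportional to $\cosh((L+\frac12-j)\vartheta)$. For $Q^\circ$, we have $\eta_L=0$, so $\eta_j$ is proportional to $\sinh((L-j)\vartheta)$. Substituting into \eqref{eq:minval},
\[
Q^*=4\nu\omega\tanh(\vartheta/2)\tanh(L\vartheta),\qquad Q^\circ=4\nu\omega\tanh(\vartheta/2)\coth\big((L-\tfrac12)\vartheta\big).
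\]
Hence $c\ge Q^\circ/Q^*\ge\coth^2(L\vartheta)$. \qed

\paragraph{Proof of Remark~\ref{rem:static}.} Take two arms with their first layers joined. Give each arm a sign $v^i=\pm1$, use the costs above, and let $T=1$ and $x_0=v$. If the signs agree, the optimal cost is zero, so a $c$-competitive algorithm plays $v$ almost surely. Layer $L$ of either arm cannot learn the other arm's sign in $K$ exchanges. It therefore also plays $v$ almost surely when the signs differ. In that case, the total cost is the function $Q$ restricted to one component, with $b=1+\mu$. The last computation above is valid for every $b>0$ and gives the bound. Finally, $1+\mu\le\sqrt{\mu^2+4\mu}$ when $\mu\ge1/2$. \qed

\section{Graph Dependence: Proofs of Theorem~\ref{thm:tradeoff} and Corollary~\ref{cor:sqrt}}\label{app:tradeoff}
Let $Z=1/\sqrt{c-1}$ and $Y=\sqrt{a/\Lambda}$. Then $R=R(c)=\arsinh Z/\arsinh Y$, and $\arsinh Z=\artanh(c^{-1/2})$.

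\paragraph{Lower bound.} By Theorem~\ref{thm:lower}, a $c$-competitive $K$-exchange algorithm has $(K+2)\vartheta\ge\arsinh Z$. Since $b\le2a$ and $\lfloor\Delta/2\rfloor\ge\Delta/3$, inequality \eqref{eq:concave} gives $\vartheta\le2\arsinh(\sqrt3\,Y)\le4\arsinh Y$. Thus $K+2\ge R/4$.

\paragraph{Upper bound.} \duo{} uses $2\lceil\rho\rceil$ exchanges, where
\[
\rho=\frac{\arsinh\sqrt{5+2Z^2}}{\arsinh\big(Y\sqrt{(1+c)/8}\big)} .
\]
If $c\le2$, then $Z\ge1$, and \eqref{eq:concave} gives
\[
\rho\le\frac{\arsinh(\sqrt7\,Z)}{\arsinh(Y/2)}\le2\sqrt7\,R.
\]
If $c>2$, then $Z<1$, and \eqref{eq:concave} gives $\rho\le\max\{1,\sqrt{56}/(Y\sqrt c)\}$. Also $R\ge1/(Y\sqrt c)$, because $\artanh u\ge u$ and $\arsinh Y\le Y$. In both cases $\rho\le\max\{1,8R\}$, so $2\lceil\rho\rceil\le16R+2$. This proves Theorem~\ref{thm:tradeoff}.

\paragraph{The corollary.} At $c=\CR$ we have $Z=\sqrt a$. If $\mu\le1$, then $a\le(1+\sqrt5)/2<1.3^2$. As $\arsinh(1.3)>1.04$, concavity gives $\arsinh\sqrt a\ge0.8\sqrt a$. Hence $R(\CR)\ge0.8\sqrt\Lambda$, which yields the lower bound. The upper bound follows from Theorem~\ref{thm:main}, since $2\sqrt{40}<13$. \qed

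\section{Related Works}\label{app:related}
\subsection{Single-agent SOCO}
Online Balanced Descent was introduced in \cite{CGW} and analyzed for strongly convex costs in \cite{GW}. The ratio $\CR$, the weight $\lambda$ and the potential in Lemma~\ref{lem:cert} come from \cite{GLSW}; see \cite{ZJLY} for related greedy methods. Senapati and Vaze \cite{SV} study competitive algorithms that take finitely many gradient steps per round under delayed feedback.

\subsection{Multi-agent SOCO}
Lin et al.\ \cite{LGQKW} introduced the networked problem with smooth convex spatial costs. They proved a lower bound that decays exponentially with the communication radius. Theorem~\ref{thm:lower} follows their idea of hiding information beyond that radius in a layered graph. Our construction keeps the switching cost equal to $\frac12\|\cdot\|^2$ and uses rare graph changes to obtain the parameter $\sqrt{\mu^2+4\mu}$, which is what matches the upper bound. The changing-graph model and the goal of matching \robd{} with vector messages are due to \cite{BMW}. Li et al.\ \cite{LYWR} combine a given decentralized expert policy with learned advice. Work on decentralized regret, such as \cite{Wan}, concerns a different benchmark and has no switching or dissimilarity costs.

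\subsection{Offline optimization}
Graph-penalized objectives like our per-round problem appear in personalized federated learning. There, accelerated methods reach accuracy $\epsilon$ with an optimal number of exchanges, proportional to the square root of a condition number times $\log(1/\epsilon)$ \cite{HHHR,Sadiev}. Our solver is built from known ideas: the method of similar triangles \cite{GN}, acceleration on the dual \cite{BT}, and the concatenation of two accelerated methods, as in \cite{KPODR}. Accepting a relative error in a proximal step goes back to \cite{Rock,SS}. What is new here is that a relative error measured against the dissimilarity cost leaves the optimal competitive ratio unchanged, and that this accuracy can be reached with an order-optimal number of exchanges.

\end{document}
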